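# Linear Contour Learning at the $\sqrt n$ Rate: Exhaustiveness of the Sample Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

General Contour Regression (GCR) estimates the central subspace from the lines along which the response varies least. Its exhaustiveness has been established for a population matrix, and its $\sqrt n$ rate for an idealized estimator that is given the true variances along lines. We prove $\sqrt n$-consistent exhaustive estimation for the algorithm itself, with variances estimated in tubes and predictors standardized from the same sample. No smoothness of the regression or of the predictor density is needed. For a fixed tube radius the estimator is asymptotically normal at almost every admissible threshold, which confirms, at those thresholds, a conjecture of Li, Zha and Chiaromonte. With a Lipschitz selection window the rate holds for all small radii, down to tubes containing a bounded number of points. With the rectangular window it can fail at intermediate radii. We also bound the error without ellipticity, and show that the eigenvalue condition behind GCR does not follow from ellipticity, contrary to an earlier claim.

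## 1 Introduction and Background

A regression with many predictors is easier to fit and to display when a few linear combinations can replace them. For a response $Y$ and a predictor $X\in\mathbb R^p$, the *central subspace* $\mathcal S=\mathcal S_{Y|X}$ (Cook, 1998) is the smallest subspace whose orthogonal projection $P$ satisfies
$$Y\perp\!\!\!\perp X\mid PX. \tag{1}$$
We suppose that it exists and has dimension $q$, with $1\le q<p$.

Several methods estimate $\mathcal S$ at or near the $\sqrt n$ rate, each under its own conditions. Sliced inverse regression (Li, 1991) and directional regression (Li and Wang, 2007) restrict the conditional moments of $X$, and find the directions visible in low-order inverse moments. Smoothing methods allow more general predictors but need a smooth regression (Dalalyan, Juditsky and Spokoiny, 2008; Ma and Zhu, 2013).

GCR was introduced by Li, Zha and Chiaromonte (2004), hereafter LZC. It retains $X_i-X_j$ when the responses in a tube around the line through $X_i$ and $X_j$ have variance at most $c$. It then computes the principal components of the retained differences. The main result of LZC, their Theorem 3.1, concerns the population matrix for tubes of radius zero. Under ellipticity and an eigenvalue condition, its $q$ lowest eigenvectors span $\mathcal S$. LZC conjecture that the estimator attains the $\sqrt n$ rate when $c$ is fixed. They also ask about inference for $q$ and about other selection windows.

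Li, Zha and Chiaromonte (2005) proved the $\sqrt n$ rate for simple contour regression, which uses no tubes. The closest result for GCR is due to Liu and Liao (2020). For bounded spherical predictors they obtain mean squared error $O(1/n)$ when the variance along every segment is known exactly, and they separately bound the error in estimating these variances. Both $\sqrt n$ results concern ordinary U-statistics. The GCR matrix is not one, since each selection depends on the whole sample. When the tubes shrink, it depends on variance estimates that converge more slowly than $n^{-1/2}$, or not at all.

In this paper we analyze the estimator as it is computed. Theorem 3.1 gives $\sqrt n$-consistent exhaustive estimation and asymptotic normality, under the hypotheses of LZC and a tail condition. Theorem 4.1 removes ellipticity at an explicit cost. Section 5 shows that neither the eigenvalue condition nor our distinction between windows can be dropped.

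The main tool is a deterministic inequality showing that no observation carries much total weight across the tubes, whatever their radius. It is modelled on the cone lemma of Stone (1977). We combine it with the Efron–Stein inequality, as is done for nearest-neighbor statistics (Biau and Devroye, 2015).

## 2 General Contour Regression

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write $\ell_{ij}$ for the line through $X_i$ and $X_j$, and put
$$d_{ij}=|X_i-X_j|,\qquad D_{ij}=(X_i-X_j)(X_i-X_j)^T.$$
Matrices carry the Frobenius norm, and $\mathbb B$ is the open unit ball. For a radius $\rho>0$ and a symmetric positive definite $A$, define
$$T(\ell;A)=\ell+\rho A\mathbb B,\qquad J_{ij}(A)=\{k:X_k\in T(\ell_{ij};A)\}.$$
We omit $A$ when $A=I$, and set $N_{ij}=\#J_{ij}$. Let $\bar Y_J$ and $\widehat V(J)$ be the mean and variance, with divisor $\#J$, of the responses indexed by $J$.

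A *window* is a measurable function $\psi:[0,\infty)\to[0,1]$. LZC use the *rectangular* window $\psi(t)=\mathbf 1(t\le c)$. Put
$$H_n(A)=\binom n2^{-1}\sum_{i<j}D_{ij}\,\psi\{\widehat V(J_{ij}(A))\}.$$
The algorithm has three steps.

- Compute the sample variance matrix $\widehat\Sigma$ of the predictors.
- Compute $\widehat F=H_n(\widehat\Sigma^{1/2})$. Its tubes have radius $\rho$ in the standardized coordinates.
- Take the eigenvectors of $\widehat\Sigma^{-1/2}\widehat F\widehat\Sigma^{-1/2}$ for the $q$ smallest eigenvalues, multiply them by $\widehat\Sigma^{-1/2}$, and let $\widehat P$ be the orthogonal projection onto their span.

The procedure is affine equivariant, so we take $E(X)=0$ and $\operatorname{var}(X)=I$. The following condition is in force throughout.

**Assumption 2.1** *The predictor has a density $g$, and for some $K$,*
$$g(x)\{1+E(Y^8\mid X=x)\}\le K(1+|x|)^{-7p-3}.$$

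This covers normal predictors with a polynomially bounded regression function and independent errors having eight moments. The exponents are not optimized. Radii are bounded above by a fixed number. Constants $C$ may depend on that number, on $p$ and $K$, and on the Lipschitz constant of $\psi$ when there is one.

Write a line as $\ell=z+\mathbb Ru$, with $|u|=1$ and $z\perp u$, and let $d\ell=dz\,du$. Define
$$\Gamma_r(\ell)=\int_\ell g(x)E(Y^r\mid X=x),\qquad
\kappa_r(\ell)=\tfrac12\iint|s-t|^{p-1+r}g(z+su)g(z+tu)\,ds\,dt.$$
Polar coordinates give $E\{d_{12}^rh(\ell_{12})\}=\int h\kappa_r\,d\ell$. The functions $\Gamma_0,\Gamma_1,\Gamma_2$ and $\kappa_0$ are bounded and integrable. For any sets $\Omega_u\subset u^\perp$ of volume at most $a$, any line $\ell$ and any point $x$,
$$E\{(1+Y^8)\mathbf 1(X\in\ell+\Omega_u)\}\le Ca,\qquad \Pr(x\in\ell_{12}+\Omega_u)\le Ca, \tag{2}$$
where $u$ is the direction of the line concerned.

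Let $\omega\propto\rho^{p-1}$ be the volume of a cross-section of $T(\ell)$, and let $\mu(\ell)=\Pr\{X\in T(\ell)\}$. Let $m_\rho(\ell)$ and $V_\rho(\ell)$ be the mean and variance of $Y$ given $X\in T(\ell)$. At radius zero, put $m_0=\Gamma_1/\Gamma_0$ and $V_0=\Gamma_2/\Gamma_0-m_0^2$. Lebesgue differentiation in $u^\perp$ shows that $V_\rho(\ell_{12})\to V_0(\ell_{12})$ almost surely as $\rho\to0$. The population matrices are
$$F_\rho=E[D_{12}\,\psi\{V_\rho(\ell_{12})\}],\qquad\rho\ge0.$$
The matrix studied by LZC is $F_0$.

Our first lemma holds for every configuration of distinct points.

**Lemma 2.1** *For $r\ge0$ there is a constant $C$, depending only on $p$ and $r$, such that for all $\rho>0$ and $x\in\mathbb R^p$,*
$$\sum_{i<j}d_{ij}^r\,\frac{\mathbf 1\{x\in T(\ell_{ij};3I)\}}{N_{ij}}\le C\sum_i|X_i-x|^r.$$

PROOF. Label each pair so that $|X_j-x|\le|X_i-x|$. Fix $i$, and put $L=|X_i-x|>0$ and $e=(x-X_i)/L$. For each contributing $j$, write $X_j=X_i+t_ju_j$ with $|u_j|=1$ and $u_j^Te\ge0$. Then $|t_j|=d_{ij}\le2L$ and
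$$|u_j-e|\le\sqrt2\,\operatorname{dist}(x,\ell_{ij})/L<3\sqrt2\,\rho/L.$$
Divide the ball of this radius about $e$ into cells of diameter less than $\rho/(2L)$. The number of cells depends only on $p$. If $u_j$ and $u_k$ share a cell, then $\operatorname{dist}(X_k,\ell_{ij})\le|t_k||u_k-u_j|<\rho$. Thus $N_{ij}$ is at least the number of indices in the cell of $j$. The sum of $1/N_{ij}$ over each cell is therefore at most one, and summing over cells and over $i$ gives the result. □

The second lemma shows that tubes through sample pairs seldom have small probability.

**Lemma 2.2** $E[d_{12}^2\{\omega/\mu(\ell_{12})\}^{3/2}]\le C$.

PROOF. Let $L\ge1$. The pairs $(Lu,z)$ with $|z|\le L$ form the dilation by $L$ of a fixed compact manifold of dimension $2p-2$. Cover them by $C(L/\rho)^{2p-2}$ compact pieces, within each of which $L|u-u'|+|z-z'|<\rho$. For one piece, let $G$ be the union of its lines intersected with $L\mathbb B$. Then $G\subset T(\ell)$ for every $\ell$ in the piece.

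Put $M=\max(|X_1|,|X_2|)$. If $M<L$, the line $\ell_{12}$ lies in this piece, and $\mu(\ell_{12})\le\varepsilon\omega$, then both points lie in $G$ and $\Pr(X\in G)\le\varepsilon\omega$. Summing over the pieces,
$$\Pr\{M<L,\ \mu(\ell_{12})\le\varepsilon\omega\}\le CL^{2p-2}\varepsilon^2.$$
Also $\Pr(M\ge L/2)\le CL^{-6p-3}$. The event $L/2\le M<L$ therefore contributes at most
$$CL^2\int_0^\infty\min(L^{2p-2}t^{-4/3},L^{-6p-3})\,dt\le CL^{-1/4}.$$
In the same way, $M<1$ contributes at most $C$. Now sum over $L=2,4,8,\dots$. □

## 3 Sample-level Exhaustiveness

**Assumption 3.1** *The window is continuous at $V_0(\ell_{12})$ almost surely, and*
$$\Delta=\min_{w\perp\mathcal S,\,|w|=1}w^TF_0w-\max_{v\in\mathcal S,\,|v|=1}v^TF_0v>0.$$

For the rectangular window, the first requirement excludes at most countably many thresholds. The second is Assumption 3.1 of LZC at the given threshold. When both hold, they also hold for smooth windows that agree with the rectangular one outside a small enough neighborhood of that threshold.

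**Theorem 3.1** *Let $X$ be elliptical, and let Assumptions 2.1 and 3.1 hold. There are $\rho_0>0$ and $M_0<\infty$ with the following properties.*

*(a) Let $\psi$ be rectangular with threshold $c_0$. There is an open interval containing $c_0$ such that, for every fixed $\rho\le\rho_0$ and Lebesgue almost every threshold $c$ in that interval, $\sqrt n(\widehat P-P)$ has a centered normal limit.*

*(b) If $\psi$ is rectangular and $M_0\le n\rho_n^{p-1}=O(1)$, then $\widehat P-P=O_p(n^{-1/2})$.*

*(c) If $\psi$ is Lipschitz, then $\widehat P-P=O_p(n^{-1/2})$ for every sequence of radii with $\rho_n\le\rho_0$ and $n\rho_n^{p-1}\ge M_0$.*

*(d) If $\psi$ has a bounded continuous derivative, $\rho_n\to0$ and $n\rho_n^{p-1}\to\infty$, then $\sqrt n(\widehat P-P)$ has a centered normal limit that does not depend on the sequence $\rho_n$.*

The theorem holds for all $p$ and $q$ and needs no additive error model. Parts (a) and (b) concern the original algorithm. In (b), the expected number of points in a tube stays bounded.

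The proof rests on three propositions, none of which uses ellipticity or $\Delta>0$.

### 3.1 Bounds for every radius

**Proposition 3.1** *Put $b=1$ if $\psi$ is Lipschitz, and $b=1+n\omega$ otherwise. For $n\ge3$ and $\delta\le1/2$,*
$$E\|H_n(I)-EH_n(I)\|^2\le Cb^2/n,\qquad E\sup_{\|A-I\|\le\delta}\|H_n(A)-H_n(I)\|\le Cb\delta.$$

PROOF. Let $\widehat V(J;y)$ be the variance after a response $y$ is appended to a set $J$ of size $N$. Then
$$\widehat V(J;y)-\widehat V(J)=\frac1{N+1}\Big\{\frac N{N+1}(y-\bar Y_J)^2-\widehat V(J)\Big\}. \tag{3}$$

*Variance.* Let $S_n=\binom n2H_n(I)$, let $S_n^{(k)}$ be the same sum computed without $O_k$, and put $\xi_k=(S_n-S_n^{(k)})/n$. The Efron–Stein inequality gives
$$E\|S_n-ES_n\|^2\le\sum_kE\|S_n-S_n^{(k)}\|^2=n^3E\|\xi_n\|^2.$$
Put $a_{ijk}=\mathbf 1(k\in J_{ij})/N_{ij}$, so that $\sum_ka_{ijk}=1$. We have
$$\|\xi_k\|\le n^{-1}\sum_id_{ik}^2+B_k,\qquad B_k=n^{-1}\sum_{i<j}a_{ijk}d_{ij}^2h_{ijk}.$$
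Here $h_{ijk}=N_{ij}$ serves for any window. By (3), $h_{ijk}=C(Y_k^2+\sum_la_{ijl}Y_l^2)$ serves for a Lipschitz window.

Lemma 2.1 gives $\sum_{i<j}a_{ijk}\le Cn$. Hence, by Hölder's inequality, for $r=2,3$,
$$\sum_kB_k^r\le Cn^{-1}\sum_{i<j}d_{ij}^{2r}\sum_ka_{ijk}h_{ijk}^r.$$
For any window, this and (2) give $EB_n^2\le CE(d_{12}^4N_{12}^2)\le C(1+n\omega)^2$. For a Lipschitz window, Jensen's inequality bounds the inner sum by $C\sum_ka_{ijk}Y_k^{2r}$. A second use of Lemma 2.1 then bounds the right side by $Cn^{-1}\sum_{i,k}Y_k^{2r}d_{ik}^{2r}$. Thus
$$E\|\xi_n\|^r\le CE\{(1+Y_1^{2r})d_{12}^{2r}\},\qquad r=2,3. \tag{4}$$
This proves the first bound.

*Standardization.* Define
$$\gamma_J(y)=n\omega[\psi\{\widehat V(J;y)\}-\psi\{\widehat V(J)\}],\qquad\|\gamma\|_*=\sup_y\frac{|\gamma(y)|}{1+y^4}.$$
Let $\mathcal J$ consist of the sets $J$ with
$$J_{12}((1-\delta)I)\setminus\{n\}\subset J\subset J_{12}((1+\delta)I)\setminus\{n\}.$$
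Put $Q=\max_{J\in\mathcal J}\|\gamma_J\|_*$. This variable is independent of $O_n$, and $Q\le n\omega$.

For a Lipschitz window, (3) gives
$$Q\le C\,\frac{n\omega}{N^-}\Big\{1+\Big(\frac1{N^-}\sum_{k\in J^+}Y_k^8\Big)^{1/4}\Big\},$$
where $N^-=\#(J_{12}(I/2)\setminus\{n\})$ and $J^+=J_{12}(3I/2)\setminus\{n\}$. Weight the probability measure by $d_{12}^2$. A binomial $(m,\theta)$ variable $Z$ satisfies $E(Z+2)^{-2}\le\{(m+1)\theta\}^{-2}$. So Lemma 2.2, at radius $\rho/2$, bounds $n\omega/N^-$ in $L^{3/2}$. Averaging over pairs and applying Lemma 2.1 at radius $\rho/2$ bounds the expression in braces in $L^4$. By Hölder's inequality,
$$E(d_{12}^2Q^{12/11})\le C. \tag{5}$$

If $\|A-I\|\le\delta$, then $T(\ell;A)$ lies between $T(\ell;(1-\delta)I)$ and $T(\ell;(1+\delta)I)$. The shell $\Lambda(\ell)$ between these two tubes has cross-section at most $C\delta\omega$. Pass from $J_{ij}((1-\delta)I)$ to $J_{ij}(A)$ by adding one index at a time. Exchangeability and (2) give
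$$\begin{aligned}E\sup_A\|H_n(A)-H_n((1-\delta)I)\|&\le\omega^{-1}E[d_{12}^2Q(1+Y_n^4)\mathbf 1\{X_n\in\Lambda(\ell_{12})\}]\\&\le C\delta\,E(d_{12}^2Q).\end{aligned} \tag{6}$$
The second bound follows. □

Suppose now that $\rho\to0$, $n\omega\to\infty$ and $\delta\to0$. Then
$$\max_{J\in\mathcal J}\Big|\frac1{n\omega}\sum_{k\in J}Y_k^r-\Gamma_r(\ell_{12})\Big|\to0\quad\text{in probability},\qquad r=0,1,2. \tag{7}$$
For the tube $T(\ell_{12})$, this follows from Lebesgue differentiation and Chebyshev's inequality given $O_1,O_2$. The shell contributes $O_p(\delta)$ by (2). Since $\Gamma_0(\ell_{12})>0$ almost surely, $\widehat V(J_{12})\to V_0(\ell_{12})$ in probability. Under the continuity requirement of Assumption 3.1, it follows that
$$EH_n(I)\to F_0. \tag{8}$$

### 3.2 Shrinking tubes

For differentiable $\psi$, put
$$\gamma_\ell(y)=\psi'\{V_0(\ell)\}\,\frac{\{y-m_0(\ell)\}^2-V_0(\ell)}{\Gamma_0(\ell)},$$
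with $\gamma_\ell=0$ when $\Gamma_0(\ell)=0$. Define
$$\phi_0(x,y)=2E[D_{12}\psi\{V_0(\ell_{12})\}\mid X_1=x]+\int uu^T\kappa_2(x+\mathbb Ru)\,\gamma_{x+\mathbb Ru}(y)\,du.$$

**Proposition 3.2** *For windows and radii as in Theorem 3.1(d), $\phi_0$ is square integrable with mean $2F_0$, and*
$$\widehat F-EH_n(I)=n^{-1}\sum_k\{\phi_0(O_k)-2F_0\}+o_p(n^{-1/2}).$$

PROOF. Fix $t>0$ and take $\delta=t/\sqrt n$. By (3) and (7), $\gamma_J(y)\to\gamma_{\ell_{12}}(y)$ in probability, uniformly over $J\in\mathcal J$ and bounded $y$. Both functions are bounded by $O_p(1)(1+y^2)$, so the convergence holds in $\|\cdot\|_*$. With (5) and Fatou's lemma, this gives
$$E\{d_{12}^2\|\gamma_{\ell_{12}}\|_*\}<\infty,\qquad E\Big\{d_{12}^2\max_{J\in\mathcal J}\|\gamma_J-\gamma_{\ell_{12}}\|_*\Big\}\to0. \tag{9}$$
Put $\Phi_{ij}(y)=D_{ij}\gamma_{\ell_{ij}}(y)$ and $\Phi^L_{ij}=\Phi_{ij}\mathbf 1(d_{ij}^2\|\gamma_{\ell_{ij}}\|_*\le L)$.

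*Step 1: linearization of $H_n(I)$.* We have
$$\xi_n=\frac1n\sum_{i<n}D_{in}\psi\{\widehat V(J_{in})\}+\frac1{n^2\omega}\sum_{i<j<n}D_{ij}\gamma_{J_{ij}\setminus\{n\}}(Y_n)\mathbf 1\{X_n\in T(\ell_{ij})\}.$$
By (7) and the law of large numbers, the first sum differs from half the first term of $\phi_0(O_n)$ by $o(1)$ in $L^1$.

In the second sum, (2) and (9) allow us to replace $D_{ij}\gamma_{J_{ij}\setminus\{n\}}$ by $\Phi_{ij}$, with $L^1$ error $o(1)$. Replacing $\Phi_{ij}$ by $\Phi_{ij}^L$ costs an $L^1$ error that vanishes as $L\to\infty$, uniformly in $n$. Given $O_n$, the truncated sum is a multiple of a U-statistic. By (2), its conditional variance has expectation at most $CL^2/(n\omega)\to0$.

The sum with kernel $\Phi_{ij}$ may therefore be replaced by its conditional mean. Up to a factor tending to one, this is
$$\frac1{2\omega}\int uu^T\kappa_2(\ell)\gamma_\ell(Y_n)\mathbf 1\{X_n\in T(\ell)\}\,d\ell.$$
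Now $\kappa_2(\ell)\gamma_\ell(y)$ is a quadratic in $y$ whose coefficients lie in $L^1(d\ell)$, by (9). Their averages over balls of radius $\rho$ in $u^\perp$ converge in $L^1(d\ell)$. By (2), the last display converges in $L^1$ to half the second term of $\phi_0(O_n)$. That term has mean zero, because
$$\int_\ell g(x)E\{\gamma_\ell(Y)\mid X=x\}=0. \tag{10}$$

Thus $\xi_n-\phi_0(O_n)/2\to0$ in $L^1$. By (4), $\phi_0\in L^3$ and the convergence holds in $L^2$. The Efron–Stein inequality now shows that $S_n/n-\sum_k\phi_0(O_k)/2$ has variance $o(n)$. This is the stated expansion with $H_n(I)$ in place of $\widehat F$.

*Step 2: the shape of the tubes is negligible.* Since $\widehat\Sigma^{1/2}-I=O_p(n^{-1/2})$, it remains to prove
$$\sup_{\|A-I\|\le\delta}\|H_n(A)-H_n((1-\delta)I)\|=o_p(\delta).$$
Add indices one at a time as in (6), and use (9). The difference is then $(n-2)U_n(A)/n$ plus an error, where $U_n(A)$ is the U-statistic of order three with kernel
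$$\omega^{-1}\Phi^L_{12}(Y_3)\,\mathbf 1\{X_3\in T(\ell_{12};A)\setminus T(\ell_{12};(1-\delta)I)\}.$$
The expected supremum of the error, divided by $\delta$, vanishes as $n\to\infty$ and then $L\to\infty$. So we fix $L$.

The coefficients of the quadratic $\Phi^L_{12}$ are at most $CL$, and $\kappa_0$ is bounded. Subtracting (10), we obtain, uniformly in $A$,
$$\|EU_n(A)\|\le CL\delta\sum_{r=0}^2\int\sup_{h\perp u,\,|h|\le2\rho}\int|\Gamma_r(\ell+h)-\Gamma_r(\ell)|\,dz\,du=o(\delta).$$
The last step uses continuity of translation in $L^1$ and dominated convergence in $u$.

Next consider any kernel bounded by $L\omega^{-1}(1+Y_3^4)\mathbf 1(X_3\in\ell_{12}+\Omega_u)$, where $\Omega_u$ has volume at most $C\delta\omega$. By (2), its second moment is $O(\delta/\omega)$. By both parts of (2), its conditional mean given any one observation has second moment $O(\delta^2)$. Hoeffding's decomposition bounds the variance of its U-statistic by
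$$O\{\delta^2/n+\delta/(n^2\omega)\}=o(\delta^2). \tag{11}$$
Hence $U_n=o_p(\delta)$ on an $\varepsilon\delta$-net of the matrices $A$, whose size can be taken independent of $n$.

If $A$ is within $\varepsilon\delta$ of a net point $A'$, then $T(\ell;A)$ lies between the tubes $T(\ell;(1\pm2\varepsilon\delta)A')$. So $\|U_n(A)-U_n(A')\|$ is bounded, simultaneously for all such $A$, by one U-statistic with mean at most $CL\varepsilon\delta$ and variance as in (11). Letting $\varepsilon\to0$ completes the proof. □

### 3.3 The rectangular window at a fixed radius

In this subsection $\rho$ is fixed, and constants may depend on it. Let $f_V$ be the density of the absolutely continuous part of the law of $V=V_\rho(\ell_{12})$. Using a regular conditional distribution, define a matrix-valued measure on lines by
$$\nu_c(\mathcal E)=f_V(c)\,E\{D_{12}\mathbf 1(\ell_{12}\in\mathcal E)\mid V=c\}.$$
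For each Borel set $\mathcal E$, Lebesgue's theorem gives
$$\frac d{dc}E\{D_{12}\mathbf 1(\ell_{12}\in\mathcal E,\ V\le c)\}=\nu_c(\mathcal E)\quad\text{for almost every }c. \tag{12}$$
Let the linear functional $\dot V_\ell$ be the derivative of $A\mapsto\operatorname{var}\{Y\mid X\in T(\ell;A)\}$ at $A=I$. Its existence is shown below. Put
$$\chi_\ell(x,y)=\frac{\mathbf 1\{x\in T(\ell)\}}{\mu(\ell)}\big[\{y-m_\rho(\ell)\}^2-V_\rho(\ell)\big]+\tfrac12\dot V_\ell(xx^T-I),$$
$$\phi_\rho(x,y)=2E\{D_{12}\mathbf 1(V\le c)\mid X_1=x\}-\int\chi_\ell(x,y)\,\nu_c(d\ell).$$

**Proposition 3.3** *For the rectangular window and almost every $c$, $\phi_\rho$ is square integrable with mean $2F_\rho$, and*
$$\widehat F-F_\rho=n^{-1}\sum_k\{\phi_\rho(O_k)-2F_\rho\}+o_p(n^{-1/2}).$$

PROOF. *Step 1: differentiability.* For $r\le2$, the moment $E[Y^r\mathbf 1\{X\in T(\ell;A)\}]$ is the integral of $\Gamma=\Gamma_r$, viewed as a function on $u^\perp$, over an ellipsoid centered at $z$. For continuous $\Gamma$, polar coordinates show that such an integral is differentiable at $A=I$. For general $\Gamma$, its increment is at most $\|A-I\|\,\mathcal M\Gamma(z)$, where
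$$\mathcal M\Gamma(z)=\sup_{0<\delta\le1/2}\delta^{-1}\int_{||h|-\rho|\le\delta\rho}|\Gamma(z+h)|\,dh.$$

The operator $\mathcal M$ is bounded on $L^4(\mathbb R^{p-1})$. For $p=2$ this follows from the Hardy–Littlewood theorem. For $p\ge3$ it follows because the supremum of spherical means is bounded on $L^s(\mathbb R^k)$ whenever $k\ge2$ and $s>k/(k-1)$ (Stein, 1976; Bourgain, 1986). We can therefore choose continuous $\Gamma^{(j)}$ with $\mathcal M(\Gamma-\Gamma^{(j)})\to0$ almost everywhere. This proves differentiability for almost every line, so $\dot V_{\ell_{12}}$ exists almost surely.

Hölder's inequality gives $m_\rho^2+V_\rho\le C\mu^{-1/4}$. With (2), this yields $\|\chi_\ell\|_{L^2}\le C\mu(\ell)^{-5/4}$. Integrating over $c$ and using Lemma 2.2, we find
$$\int\|\chi_\ell\|_{L^2}\operatorname{tr}\nu_c(d\ell)<\infty\quad\text{for almost every }c. \tag{13}$$
Each $\chi_\ell$ has mean zero, so $\phi_\rho$ has the stated moments.

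*Step 2: compact sets of lines.* By the theorems of Egorov and Lusin, there are increasing compact sets $\mathcal K_j$ with $\Pr(\ell_{12}\in\mathcal K_j)\to1$, on each of which $\mu$ is bounded below, the differentiability is uniform, and the derivatives are continuous.

Tubes are defined by quadratic inequalities and so form a Vapnik–Chervonenkis class. The functions $y^r\mathbf 1\{x\in T(\ell;A)\}$, $r\le2$, therefore form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.5–2.6). They are also $L^2$-continuous in $(\ell,A)$. Let $\widehat V_\ell$ be the sample variance in $T(\ell;\widehat\Sigma^{1/2})$. Since $\widehat\Sigma^{1/2}-I=(2n)^{-1}\sum_k(X_kX_k^T-I)+o_p(n^{-1/2})$, the delta method gives
$$Z_n(\ell):=\sqrt n\{\widehat V_\ell-V_\rho(\ell)\}=n^{-1/2}\sum_k\chi_\ell(O_k)+o_p(1) \tag{14}$$
uniformly on $\mathcal K_j$. On that set $Z_n$ is bounded in probability and asymptotically equicontinuous.

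For each $j$, choose a sequence of finite Borel partitions of $\mathcal K_j$ with mesh tending to zero. Restrict attention to those $c$ which are not atoms of $V$, satisfy (13), and satisfy (12) for all the countably many cells. Put
$$W_n(\mathcal E)=\sqrt n\binom n2^{-1}\sum_{i<k}D_{ik}\mathbf 1(\ell_{ik}\in\mathcal E)\big[\mathbf 1(\widehat V_{\ell_{ik}}\le c)-\mathbf 1\{V_\rho(\ell_{ik})\le c\}\big].$$
Let $W_n(\mathcal E,t)$ be the same sum with $V_\rho+t/\sqrt n$ in place of $\widehat V$.

For a cell $\mathcal E$, the mean of $W_n(\mathcal E,t)$ tends to $-t\nu_c(\mathcal E)$. Its variance is at most $CE\{d_{12}^4\mathbf 1(|V-c|\le|t|/\sqrt n)\}\to0$. It is monotone in $t$ in the semidefinite order, so the convergence in probability is locally uniform in $t$. Moreover, $W_n(\mathcal E)$ lies between its values at $t=\sup_{\mathcal E}Z_n$ and $t=\inf_{\mathcal E}Z_n$. Summing over cells and refining the partition gives
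$$W_n(\mathcal K_j)=-\int_{\mathcal K_j}Z_n\,d\nu_c+o_p(1). \tag{15}$$

*Step 3: the remaining lines.* Fix $t>0$ and put $\delta=t/\sqrt n$. Constants may now depend on $t$. Condition on $O_1,O_2$, and write $\mu$ and $m$ for $\mu(\ell_{12})$ and $m_\rho(\ell_{12})$. Define
$$\zeta(A)=\frac1{n\mu}\sum_{k\in J_{12}(A)}\big(1,\ Y_k-m,\ (Y_k-m)^2-V\big),\qquad s=\mu^{-5/4}+\frac{Y_1^2+Y_2^2}\mu.$$
Lemma 2.2 and Young's inequality give $E(d_{12}^2s^{12/11})<\infty$.

The $k$th vector in the sum has norm at most $C(Y_k^2+\mu^{-1/4})$. Bound $|\zeta(A)-\zeta(I)|$ by summing these norms over the shell, and use (2). This shows that $\sup_{\|A-I\|\le\delta}|\zeta(A)-(1,0,0)|$ has conditional $L^2$ norm at most $Cs/\sqrt n$. Also
$$\widehat V(J_{12}(A))-V=\zeta_3/\zeta_1-(\zeta_2/\zeta_1)^2.$$
So the indicators of $\widehat V(J_{12}(A))\le c$ and $V\le c$ can differ only if $|\zeta(A)-(1,0,0)|\ge\min(1,|V-c|)/8$. The conditional probability that they differ for some such $A$ is at most
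$$C\min\Big\{1,\frac{s^2}{n(V-c)^2}\Big\}+C\Big(\frac{s^2}n\Big)^{6/11}.$$
After weighting by $d_{12}^2$, the second term has expectation $o(n^{-1/2})$.

For the first term, define measures on $\mathbb R$ by
$$\tau_{jk}(G)=E\{d_{12}^2\mathbf 1(\ell_{12}\notin\mathcal K_j,\ 2^k\le s<2^{k+1},\ V\in G)\},\qquad k\ge0,$$
and let $\tau^*(c)=\sup_{a>0}\tau([c-a,c+a])/a$. Integrating over level sets gives $\int\min\{1,a^2/(x-c)^2\}\,\tau(dx)\le2a\tau^*(c)$. Hence
$$\limsup_nE\big[\|W_n(\mathcal K_j^c)\|\,\mathbf 1(\|\widehat\Sigma^{1/2}-I\|\le\delta)\big]\le C\Theta_j(c),\qquad\Theta_j=\sum_k2^k\tau_{jk}^*.$$

The weak Hardy–Littlewood inequality states that $\{\tau^*>a\}$ has length at most $C\tau(\mathbb R)/a$. On any bounded interval it implies
$$\int\Theta_j(c)^{1/2}\,dc\le C\sum_k\{2^k\tau_{jk}(\mathbb R)\}^{1/2}.$$
Since $2^k\tau_{jk}(\mathbb R)\le C2^{-k/11}$, dominated convergence shows that the right side tends to zero as $j\to\infty$. The functions $\Theta_j$ decrease with $j$, so $\Theta_j(c)\to0$ for almost every $c$.

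For such $c$, let $j\to\infty$ in (15), using (13) and (14). Over the set of all lines,
$$W_n=-n^{-1/2}\sum_k\int\chi_\ell(O_k)\,\nu_c(d\ell)+o_p(1).$$
Finally, $\widehat F-W_n/\sqrt n$ is an ordinary U-statistic with mean $F_\rho$. Its Hoeffding projection supplies the first term of $\phi_\rho$. □

### 3.4 From matrices to subspaces

PROOF OF THEOREM 3.1. Let $R=2P-I$. By sphericity and (1), $(RX,Y)$ has the law of $(X,Y)$. Since $R$ maps tubes to tubes, both $EH_n(I)$ and $F_\rho$ commute with $R$. Thus $\mathcal S$ is an invariant subspace of these matrices for every $n$ and $\rho$.

By (8), there are $\rho_0$ and $M_0$ such that
$$\|EH_n(I)-F_0\|\le\Delta/4\quad\text{whenever }\rho\le\rho_0\text{ and }n\rho^{p-1}\ge M_0. \tag{16}$$
Suppose a symmetric $G$ commutes with $R$ and is within $\Delta/4$ of $F_0$. Then $\mathcal S$ is its eigenspace for the $q$ lowest eigenvalues, with gap at least $\Delta/2$. By the Davis–Kahan theorem (Yu, Wang and Samworth, 2015), the corresponding eigenprojection of any symmetric $\widehat G$ is within $C\|\widehat G-G\|/\Delta$ of $P$. As $\widehat\Sigma-I=O_p(n^{-1/2})$,
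$$\|\widehat P-P\|\le C\|\widehat F-G\|/\Delta+O_p(n^{-1/2}). \tag{17}$$
Taking $G=EH_n(I)$ and applying Proposition 3.1 proves (b) and (c).

For (a), the matrix $F_\rho$ at threshold $c$ tends to $F_0$ at threshold $c_0$ as $(\rho,c)\to(0,c_0)$. After decreasing $\rho_0$, we may therefore take $G=F_\rho$ for all $c$ near $c_0$. For (d) we keep $G=EH_n(I)$.

Let $(F,\phi)=(F_\rho,\phi_\rho)$ in (a), and $(F_0,\phi_0)$ in (d). Because of the gap, $\widehat P$ is a smooth function of $(\widehat F,\widehat\Sigma)$ near $(F,I)$, and this function equals $P$ at $(G,I)$. Propositions 3.2 and 3.3 and the delta method give normality. Explicitly, let $v\in\mathcal S$ and $w\perp\mathcal S$ be unit eigenvectors of $F$, with eigenvalues $\lambda_v<\lambda_w$. Then
$$\sqrt n\,w^T\widehat Pv=-\frac1{\sqrt n}\sum_k\frac{w^T\{\phi(O_k)-\lambda_vX_kX_k^T\}v}{\lambda_w-\lambda_v}+o_p(1). \tag{18}$$
The diagonal blocks of $\widehat P-P$ are $O_p(1/n)$. □

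Suppose $X$ is known to be spherical and $\widehat\Sigma$ is replaced by $I$, as in Liu and Liao (2020). In cases (b) and (c), the same proof then gives $E\|\widehat P-P\|^2=O(1/n)$. This is their rate, now with estimated variances.

The results also determine the structural dimension. Let $\hat\lambda_1\le\dots\le\hat\lambda_p$ be the eigenvalues of $\widehat\Sigma^{-1/2}\widehat F\widehat\Sigma^{-1/2}$, and let $\bar\lambda$ be the mean of the largest $k=p-q$ of them.

**Corollary 3.1** *In every case of Theorem 3.1, $\#\{j:\hat\lambda_p-\hat\lambda_j>n^{-1/4}\}$ equals $q$ with probability tending to one. In (a) and (d), if $k\ge2$, then $n\sum_{j>q}(\hat\lambda_j-\bar\lambda)^2$ converges in law to a nonnegative multiple of $\chi^2_{(k-1)(k+2)/2}$.*

PROOF. The law of the sample is invariant under orthogonal transformations of $\mathcal S^\perp$. Hence $G$ is scalar on $\mathcal S^\perp$, and the first claim follows from Weyl's inequality.

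The $k$ largest eigenvalues differ by $O_p(1/n)$ from those of the $\mathcal S^\perp$ block. The traceless part of this block, multiplied by $\sqrt n$, has a centered normal limit that is invariant under orthogonal conjugation. This action on traceless symmetric matrices is irreducible, so the limiting covariance is scalar. □

## 4 Robustness against non-ellipticity

Ellipticity entered the proof of Theorem 3.1 only through the reflection $R$. We measure the failure of that symmetry by
$$\alpha^2=\int\big\{\sqrt{g(x)}-\sqrt{g(Rx)}\big\}^2dx.$$
For every spherical density $g_*$, we have $\alpha\le2\|\sqrt g-\sqrt{g_*}\|_{L^2}$. Also $\alpha=0$ whenever $(I-P)X$ is symmetric about zero given $PX$, whatever the law of $PX$.

**Theorem 4.1** *Let Assumptions 2.1 and 3.1 hold, with $X$ not necessarily elliptical. If $\alpha=0$, all conclusions of Theorem 3.1 hold. In general, if $\psi$ is Lipschitz, there are $\rho_0>0$ and $M_0<\infty$ such that*
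$$\|\widehat P-P\|\le C\alpha/\Delta+O_p(n^{-1/2})$$
*whenever $\rho_n\le\rho_0$ and $n\rho_n^{p-1}\ge M_0$.*

PROOF. If $\alpha=0$, then $(RX,Y)$ has the law of $(X,Y)$, and the earlier proof applies.

In general, give $X$ the density $g_t(x)=(1-t)g(x)+tg(Rx)$, keeping the conditional law of $Y$. Put $\theta(t)=E_tH_n(I)$. By (1), $\theta(1)=R\theta(0)R$. Assumption 2.1 holds along this path with the same $K$, so $H_n(I)$ has variance at most $C/n$ for every $t$. Differentiating the product density and applying the Cauchy–Schwarz inequality, as in the Cramér–Rao bound,
$$\|\theta'(t)\|^2\le\frac Cn\cdot n\int\frac{(g_1-g_0)^2}{g_t}\le\frac{C\alpha^2}{\min(t,1-t)}.$$
Integrating $\|\theta'\|$ gives $\|\theta(1)-\theta(0)\|\le C\alpha$.

The matrix $G=\{\theta(0)+\theta(1)\}/2$ commutes with $R$ and has the same diagonal blocks as $EH_n(I)$. By (16), which does not use ellipticity, its gap is at least $\Delta/2$. So (17) applies, and Proposition 3.1 gives $\|\widehat F-G\|\le C\alpha+O_p(n^{-1/2})$. □

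## 5 Analytical Examples

Throughout this section the window is rectangular, $X\sim N(0,I_p)$, and $Y=f(X)+\epsilon$. Here $f$ is a polynomial in the first $q$ coordinates unless stated otherwise, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. Put $\tau=c-\sigma^2$.

For the line $\ell_{12}$, the direction $u$ is uniform and $z\mid u\sim N(0,(I-uu^T)/2)$. The length $d_{12}$ is independent of the line. With $Z$ standard normal,
$$W:=V_0-\sigma^2=\operatorname{var}_Zf(z+Zu),\qquad F_0=2p\,E\{uu^T\mathbf 1(W\le\tau)\}.$$
For nonconstant $f$, the function $W$ is analytic and nonconstant in $(u,z)$, so its law has no atoms.

**Example 5.1 (the assumptions hold).** Suppose that $f$, as a function on $\mathcal S$, is constant on no line. This includes $x_1^2+x_2$ and every nonconstant polynomial in one variable. Then Assumption 3.1 holds for all small $\tau>0$.

To see this, note that $W\le C|Pu|^2$ when $|z|\le1$. Hence $\Pr(W\le\tau)\ge\tau^{q/2}/C$. For fixed $\varepsilon\in(0,1)$, the function
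$$L\mapsto\min\{W:|z|\le L,\ |Pu|\ge\varepsilon\}$$
is positive and semialgebraic, so it exceeds some negative power of $L$ for large $L$. The normal tail of $z$ then makes $\Pr(W\le\tau,\ |Pu|\ge\varepsilon)$ smaller than every power of $\tau$. By rotational symmetry in $\mathcal S^\perp$,
$$E(uu^T\mid W\le\tau)\to(I-P)/(p-q).$$

**Example 5.2 (the eigenvalue condition is needed).** Theorem 3.2 of LZC asserts that, in a location model, ellipticity implies their Assumption 3.1 for small thresholds. Take $q=6$, $k=p-6\ge1$, and
$$f(x)=x^TBx=x_1^2+\dots+x_5^2-x_6^2.$$
Put $r=|Pu|^2$, $b=u^TBu$ and $a=z^TBu$. Then $W=4a^2+2b^2$. On $|b|<r<1$, the density of $(r,b,a)$ is proportional to
$$(r+b)^{3/2}(r-b)^{-1/2}(1-r)^{k/2-1}(r-b^2)^{-1/2}e^{-a^2/(r-b^2)}.$$

As $(a,b)\to0$, this tends to $r^{1/2}(1-r)^{k/2-1}$. It is bounded by a multiple of that function on $\{W\le\tau,\ r\ge2\sqrt\tau\}$. The ellipse $W\le\tau$ has area proportional to $\tau$, while $\Pr(r<2\sqrt\tau)=O(\tau^{3/2})$. Thus, given $W\le\tau$, the law of $r$ tends to $\mathrm{Beta}(3/2,k/2)$ as $\tau\to0$. Using $u_6^2=(r-b)/2$ and symmetry,
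$$(k+3)\,E(uu^T\mid W\le\tau)\to\operatorname{diag}\big(\tfrac3{10}I_5,\ \tfrac32,\ I_k\big).$$

For all small $\tau$, the sixth coordinate direction lies in $\mathcal S$ and has the *largest* eigenvalue of $F_0$. Population GCR discards it, so the assertion of LZC fails even for normal predictors.

**Example 5.3 (the rectangular window at intermediate radii).** Take $p=2$ and $f(x)=x_2^2$, the introductory example of LZC. By Example 5.1, with the coordinates exchanged, Assumption 3.1 holds for small $\tau$. We show that for almost every small $\tau>0$ there are radii $\rho_n\to0$, with $n\rho_n\to\infty$, such that
$$\sqrt n\,\|\widehat P-P\|\to\infty\quad\text{in probability}.$$
Thus Theorem 3.1(c) does not extend to the rectangular window.

Write $u=(\cos\theta,\sin\theta)$ and $u'=(-\sin\theta,\cos\theta)$, and let the line be $\{x:x^Tu'=z\}$, with $z$ now a scalar. Then
$$W=z^2\sin^22\theta+2\sin^4\theta.$$
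For $0<\tau<2$, the gradient of $W$ does not vanish on the curve $\mathcal L=\{W=\tau\}$.

Consider the radii $\rho=1/j$. Discard a null set of thresholds, so that Proposition 3.3 and the coarea formula for $\nu_c$ hold at all these radii. Away from critical points, the off-diagonal entry of $\nu_c$ is a constant multiple of $\sin2\theta\,e^{-z^2}/|\nabla V_\rho|$ times arc length on $\{V_\rho=c\}$. Also $V_\rho\to V_0$ with first derivatives, uniformly on compact sets.

Let $s_\rho^2$ be the limiting variance in (18). Suppose it stays bounded along a subsequence of these radii. For continuous $h$ supported in a fixed disc,
$$E\Big\{\chi_\ell(X,Y)\frac{h(X)}{g(X)}(\epsilon^2-\sigma^2)\Big\}=\frac{2\sigma^4}{\mu(\ell)}\int_{T(\ell)}h.$$
The other terms in (18) depend only on $X$ and are orthogonal to this test function. Apply the Cauchy–Schwarz inequality and let $\rho\to0$. This gives
$$\Big|\int_{\mathcal L}\Big(\int_\ell h\Big)\eta(\ell)\Big|\le C\|h\|_{L^2}, \tag{19}$$
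where the outer integral is in arc length, and $\eta$ is continuous with the sign of $\sin2\theta$.

For small $\theta>0$, the curve $\mathcal L$ contains the branch $z(\theta)=(\tau-2\sin^4\theta)^{1/2}/\sin2\theta$. These lines are tangent to the curve $zu'-z'u$. Its velocity is $-(z+z'')u$, which is nonzero because $z+z''\sim\sqrt\tau\,\theta^{-3}$. Write a short arc of this curve as $x_2=e(x_1)$, and extend $e$ smoothly with $e'$ bounded below by a positive constant. Let $h_\varepsilon$ be $(|x_2-e(x_1)|+\varepsilon)^{-1/2}$ times a fixed nonnegative cutoff equal to one near the arc.

Then $\|h_\varepsilon\|_{L^2}^2=O\{\log(1/\varepsilon)\}$. Along a tangent to the arc, $|x_2-e(x_1)|\le Ct^2$ at distance $t$ from the point of contact. So $\int_\ell h_\varepsilon\ge\log(1/\varepsilon)/C$ on a set of lines of positive weight. Lines of negative weight have negative slope, and $x_2-e(x_1)$ changes along them at a rate bounded away from zero. On these lines $\int_\ell h_\varepsilon=O(1)$. Hence the left side of (19) grows at least like $\log(1/\varepsilon)$, a contradiction.

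We conclude that $s_{1/j}\to\infty$. Choose $j_n\to\infty$ so slowly that $n/j_n\to\infty$ and the error of the normal approximation in (18) at radius $1/j_n$ tends to zero. The radii $\rho_n=1/j_n$ have the claimed property.

## 6 Conclusions

The exhaustiveness of GCR carries over from the population matrix to the computed estimator at the $\sqrt n$ rate, in every dimension and without smoothness. Two facts explain this. Symmetry prevents the bias of the tube variances from rotating the central subspace. Lemma 2.1 limits the total effect of each observation, even when individual tubes are sparsely filled. The choice of window matters: a Lipschitz window gives the rate over the whole range of radii, and the rectangular window need not.

Some questions remain. Theorem 3.1(a) excludes a null set of thresholds. Example 5.3 is planar, and we have not determined the rate of the rectangular window at intermediate radii for $p\ge3$. Our thresholds are nonrandom and do not shrink with $n$, so the bound of Theorem 4.1 retains a bias term when $\alpha>0$. Finally, $p$ is fixed throughout, and our constants are not designed for growing dimension.
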